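\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\imb}{imb}
\DeclareMathOperator{\mean}{mean}

\title{Exactly Fair Risk Scores for Many Groups:\\ An Approximation Scheme and a Sharp Factor-Two Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kleinberg, Mullainathan, and Raghavan proved that an imperfect risk score can be calibrated within groups and balanced on both classes only if the groups have equal base rates. They asked whether, in that case, the most accurate such score can be found in polynomial time. The fairness constraints are bilinear equations, and rounding the scores to a grid violates them.

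We determine how well this problem can be approximated when the number of groups is part of the input and the groups may overlap. In the original model, the label is independent of the group given the features. There we show that one linear program, of size polynomial in the input and $1/\epsilon$, yields an \emph{exactly} fair score with loss within $\epsilon$ of optimal. Polylogarithmic dependence on $1/\epsilon$ is impossible unless $\mathsf{P}=\mathsf{NP}$. Without the independence assumption, the best approximation ratio is exactly $2$: it is achieved in polynomial time, and any smaller constant is NP-hard, even if independence fails at only two feature values.
\end{abstract}

\section{Introduction}

Courts, lenders, and hospitals often summarize what they know about a person by a \emph{risk score} $V\in[0,1]$, meant as the probability of a binary outcome $Y$. When the population contains several groups, there are three standard requirements on such a score. It should be \emph{calibrated within groups}: in every group, a $v$ fraction of the people with score $v$ should have $Y=1$. It should be \emph{balanced for the positive class}: people with $Y=1$ should receive the same average score in every group. And it should likewise be \emph{balanced for the negative class}.

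Kleinberg, Mullainathan, and Raghavan \cite{KMR} showed that these requirements conflict unless $Y$ can be predicted perfectly or the groups have the same \emph{base rate} $\Pr[Y=1]$. In the first case there is nothing to compute. In the second case a fair score always exists, since everyone can be given the base rate. That score carries no information, so the problem becomes one of optimization.

\subsection{The most accurate fair score}

For scores that are deterministic functions of the features, it is NP-complete to decide whether any fair score improves on the constant one \cite{KMR}. For randomized scores, the same paper states:
\begin{quote}
It is an open question whether there is a polynomial-time algorithm to find a fair assignment of minimum loss, or even to determine whether a non-trivial fair solution exists.
\end{quote}

If the groups are disjoint and identified by the features, then each group can be treated separately, and it suffices to withhold information at random in the groups that are easier to predict \cite{Pleiss}. In general, one feature value occurs in several groups, and changing its score affects all of them. We must then choose both the score values and the probabilities of assigning them, and calibration is bilinear in these two sets of unknowns.

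The question was posed for two groups, with the remark that the definitions extend to more. Much of the later literature on fairness concerns large families of overlapping groups \cite{HKRR,KNRW}, for which running time exponential in the number of groups is prohibitive. We therefore ask: \emph{with arbitrarily many groups, how close to the most accurate fair score can an efficient algorithm get, without relaxing any of the three requirements?}

\subsection{Formal problem statement}

There are $n$ feature values and $k$ groups, which need not be disjoint. A member of group $t$ has feature value $\sigma$ with probability $a_{t\sigma}$, and then has $Y=1$ with probability $p_{t\sigma}$. These numbers are rational, with total bit length $L$. We write $\EE_t$ for expectation within group $t$. In view of the impossibility theorem, we assume throughout that all groups have the same base rate $\EE_t Y=\rho\in(0,1)$.

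\begin{definition}[\cite{KMR}]
A \emph{bin} is a pair $(x,v)$ with $x\in\RR^n_{\ge0}$ and $v\in[0,1]$. An \emph{assignment} is a finite list of bins $(x_b,v_b)$ with $\sum_b x_b=\one$. A person with feature value $\sigma$ is placed in bin $b$ with probability $x_{b\sigma}$ and receives the score $V=v_b$. A bin $(x,v)$ is \emph{calibrated} if
\[\sum_\sigma a_{t\sigma}x_\sigma(p_{t\sigma}-v)=0\qquad\text{for all }t\in[k].\]
An assignment is \emph{fair} if all its bins are calibrated, and neither $\EE_t[V\mid Y=0]$ nor $\EE_t[V\mid Y=1]$ depends on $t$.
\end{definition}

The \emph{loss} of a fair assignment is $\EE_t|V-Y|$. Its \emph{value} is $R=\Var_t(V)/(\rho(1-\rho))\in[0,1]$, the fraction of the variance of $Y$ that it explains. Neither depends on $t$, and
\begin{equation}\label{eq:loss}
\text{loss}=2\rho(1-\rho)(1-R)
\end{equation}
(see Section~\ref{sec:prelim}). Let $\OPT$ be the infimum of the loss and $R^*$ the supremum of the value over fair assignments. The \emph{trivial} assignment has the single bin $(\one,\rho)$ and value $0$.

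The model of \cite{KMR} includes one further condition.

\begin{assumption}\label{as:suff}
The probability $p_{t\sigma}=p_\sigma$ does not depend on the group $t$.
\end{assumption}

This holds automatically when group membership is a function of the features. It can be enforced by adding the group to the features, but doing so lets the score use the group, which changes the optimization problem. We study the problem both with and without the assumption.

\subsection{Results}

Our first result is an additive approximation scheme for the model of \cite{KMR} that is fully polynomial in all parameters, including the number of groups. Only the loss is approximated.

\begin{theorem}\label{thm:scheme}
Under Assumption~\ref{as:suff}, there is a $\mathrm{poly}(L,1/\epsilon)$-time algorithm that outputs an exactly fair assignment, with rational entries, whose loss is at most $\OPT+\epsilon$. It solves one linear program with $O(n^4/\epsilon^2)$ variables, regardless of the number of groups.
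\end{theorem}

The exact problem is intractable, and the polynomial dependence on $1/\epsilon$ cannot be made polylogarithmic.

\begin{theorem}\label{thm:exact}
Under Assumption~\ref{as:suff}, it is NP-hard to estimate $\OPT$ within additive error $\epsilon$, where $\epsilon$ is given in binary. Under the Exponential Time Hypothesis (ETH), this cannot be done in time $(L+\log(1/\epsilon))^{o(k)}$.
\end{theorem}

\paragraph{When the group carries extra information.} Without Assumption~\ref{as:suff}, there is still a simple algorithm with a multiplicative guarantee.

\begin{theorem}\label{thm:two}
There is a polynomial-time algorithm that, on every instance, outputs a fair assignment with two bins and value at least $(R^*)^2$. Its loss is at most $(1+R^*)\OPT\le2\,\OPT$.
\end{theorem}

In particular, this algorithm decides whether any fair assignment improves on the trivial one. It uses only two score values, so one might expect to do much better with more. Our final result shows that its guarantee is optimal at every level of $R^*$.

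\begin{theorem}\label{thm:barrier}
Fix $r\in(0,1)$ and $0<\gamma<r-r^2$. It is NP-hard to distinguish $R^*\ge r$ from $R^*\le r^2+\gamma$, and under ETH this cannot be done in time $L^{o(k)}$. Consequently, it is NP-hard to approximate $\OPT$ within any constant factor less than $2$. This holds even if Assumption~\ref{as:suff} fails at only two feature values, at each of which $p_{t\sigma}$ varies with $t$ by at most $2^{-n}$.
\end{theorem}

Thus an exponentially small violation of Assumption~\ref{as:suff} turns a problem with an approximation scheme into one whose optimal ratio is $2$.

\paragraph{Extensions.} The proof of Theorem~\ref{thm:scheme} approximates every fair assignment by a fair assignment on one fixed grid. It therefore applies to any Lipschitz objective, convex or not (Corollary~\ref{cor:lip}). Also, fairness depends only on the linear span of the group distributions. So both algorithms handle exponentially large families of groups, given a spanning subfamily.

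\paragraph{Scope.} Both lower bounds need a growing number of groups; we do not determine the complexity of computing the exact optimum when $k$ is fixed. They also concern exact fairness, as in the original question, and do not apply when small violations are tolerated.

\subsection{Organization}

Section~\ref{sec:related} discusses earlier work, Section~\ref{sec:prelim} sets up notation, and Section~\ref{sec:overview} explains the main ideas. The four theorems are proved, in order, in Appendices~\ref{app:scheme}--\ref{app:barrier}.

\section{Related work}\label{sec:related}

\paragraph{Calibration and balance.} The closest work is \cite{KMR}. Besides the results above, it shows that for two groups, a non-trivial fair assignment exists if and only if each group is weakly favored by some non-trivial calibrated assignment. Chouldechova \cite{Chou} proved a related impossibility for binary classifiers. Pleiss et al.\ \cite{Pleiss} combine calibration with a single error constraint by post-processing each group separately. Other positive results change the constraints. Lazar Reich and Vijaykumar \cite{LV} require equal error rates only after the score is thresholded, and Benger and Ligett \cite{BL} compute optimal binary classifiers satisfying sufficiency.

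\paragraph{Linear programs for fairness and calibration.} Hardt, Price, and Srebro \cite{HPS} observed that equalized odds is a linear constraint on a randomized binary classifier. The algorithm of Theorem~\ref{thm:two} recalibrates such a classifier. Our contribution there is the comparison with arbitrary fair scores and the matching lower bound. Linear programs over a grid of scores also appear in the study of distance to calibration \cite{BGHN}. With one group, a nearly calibrated bin can be repaired by resetting its score to its mean label. With several groups, the mean labels generally disagree and this repair is unavailable.

\paragraph{Many groups.} Multicalibration \cite{HKRR} and subgroup fairness \cite{KNRW} handle large families of overlapping groups, given samples and a learning oracle. The first imposes approximate calibration, and the second approximate parity. In our setting the distribution is known, so either kind of constraint alone is easy. The difficulty is in imposing both.

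\paragraph{Techniques from other areas.} To audit least squares regression, Moitra and Rohatgi \cite{MR} replace each product of a weight and a residual by a new variable. They partition the parameter space so that residuals have fixed signs and vary by small factors. We use this device in Lemma~\ref{lem:round}. Perturbing the all-ones vector along a direction invisible to the groups, as we do in Lemma~\ref{lem:slack}, is standard in work on perfect privacy \cite{CMM}. Our reductions use a polytope whose planar projection touches a parabola only at solutions of a combinatorial problem. This idea goes back to Pardalos and Vavasis \cite{PV} and Matsui \cite{Mat}.

\section{Preliminaries}\label{sec:prelim}

We write $u\star w$ for the coordinatewise product, $a_t=(a_{t\sigma})_\sigma$, and $p_t=(p_{t\sigma})_\sigma$. If every bin of an assignment is calibrated, then $\EE_tV=\rho$ and $\EE_t[VY]=\EE_tV^2$. Writing $f=\sum_bv_bx_b\in[0,1]^n$ for the vector of expected scores, this says that
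\begin{equation}\label{eq:f}
\ip{a_t}{f}=\rho,\qquad \ip{a_t\star p_t}{f}=\EE_t[VY]=\rho^2+\Var_t(V).
\end{equation}
Hence each balance condition holds if and only if $\Var_t(V)$ is the same for all $t$. We call this common number $\tau$ the \emph{variance} of the assignment. Since $\EE_t|V-Y|=2\rho-2\EE_t[VY]$, we obtain \eqref{eq:loss}.

\paragraph{The centered scale.} In the lower bounds we take $\rho=1/2$ and replace $Y,V$ by $2Y-1,2V-1$. Scores and mean labels then lie in $[-1,1]$, and the value is $\EE_tV^2$. A \emph{formal group} is any pair $\pi=(a,c)\in\RR^n\times\RR^n$. Given a bin $(x,v)$, an assignment $(x_b,v_b)_b$, and a number $R$, define
\[\mean(\pi)=\ip{c}{\one},\qquad \res(\pi;x,v)=\ip{c-va}{x},\qquad \imb_R(\pi)=\sum_bv_b\ip{c}{x_b}-R\ip{a}{\one}.\]
All three are linear in $\pi$. If $|c|\le a$ coordinatewise, $a\neq0$, and $\mean(\pi)=0$, then $\pi$ defines an actual group with base rate $1/2$. Its feature distribution is proportional to $a$, and its mean labels are $c_\sigma/a_\sigma$. An assignment is fair with value $R$ if and only if, for every group, $\res$ vanishes on each bin and $\imb_R$ vanishes.

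\section{Overview of Algorithms and Reductions}\label{sec:overview}

\paragraph{Moving the error out of the fairness constraints.} Under Assumption~\ref{as:suff}, describe a bin $(x,v)$ by its \emph{residual vector} $g=x\star(p-v\one)$. Calibration says that $\ip{a_t}{g}=0$. The variance in each group also turns out to be an affine function of the residual vectors, with no other dependence on the scores. So we can round each score to a grid while holding $g$ fixed, and both fairness and loss are preserved exactly. The only damage is to the constraint $\sum_bx_b=\one$. Unused probability is harmless, since feature $\sigma$ can always be placed alone in a bin with score $p_\sigma$. But some features may now be assigned with total probability slightly above $1$.

\paragraph{Creating slack.} To repair this, we mix with an exactly fair solution that leaves part of every feature unused. A general error bound for linear systems would only give exponentially small slack, which would force an exponentially fine grid. We instead construct a solution with slack $\Omega(\tau^2/n^2)$, independently of the groups. Carrying residual $g_\sigma$ at score $v$ uses probability $g_\sigma/(p_\sigma-v)$, which is strictly convex in $v$ on either side of $p_\sigma$. So moving two copies of $g$ from scores $w\pm\delta$ to score $w$ frees some of every feature at once. We show that there is always a fair assignment from which two such copies can be taken.

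\paragraph{The factor of two.} A coin with bias $V$ is an equalized odds classifier, and recalibrating it squares the value. This gives Theorem~\ref{thm:two}. For the converse, work in the centered scale, and consider a group with two feature values whose mean labels are $-r$ and nearly $1$. It admits value nearly $r$, but only $r^2$ if scores above $r$ are forbidden. We forbid them, except at scores that encode solutions of a hard problem, using pairs of features with mean labels $-1$ and $r$. The residual of such a pair can take either sign below $r$, but only one sign above $r$. So above $r$, calibration becomes a system of linear inequalities. A slight dependence of the labels on the group lets this system involve $v^2$ as well as $v$, and we make it say that a point of a parabola lies in a suitable polygon. Each pair has variance $r$, which leaves just enough room to restore balance.

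Under Assumption~\ref{as:suff} the term $v^2$ is unavailable. For Theorem~\ref{thm:exact}, the parabola comes instead from the convexity of $g_\sigma/(p_\sigma-v)$, and the resulting gap is exponentially small.

\begin{thebibliography}{KNRW18}
\bibitem[BGHN23]{BGHN} J.~B{\l}asiok, P.~Gopalan, L.~Hu, and P.~Nakkiran. A unifying theory of distance from calibration. STOC, 2023.
\bibitem[BL26]{BL} E.~Benger and K.~Ligett. Fair decisions from calibrated scores: Achieving optimal classification while satisfying sufficiency. arXiv:2602.07285, 2026.
\bibitem[Cho17]{Chou} A.~Chouldechova. Fair prediction with disparate impact: A study of bias in recidivism prediction instruments. \emph{Big Data} 5(2), 2017.
\bibitem[CMM15]{CMM} F.~P.~Calmon, A.~Makhdoumi, and M.~M\'edard. Fundamental limits of perfect privacy. ISIT, 2015.
\bibitem[HKRR18]{HKRR} \'U.~H\'ebert-Johnson, M.~Kim, O.~Reingold, and G.~Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. ICML, 2018.
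\bibitem[HPS16]{HPS} M.~Hardt, E.~Price, and N.~Srebro. Equality of opportunity in supervised learning. NeurIPS, 2016.
\bibitem[KMR17]{KMR} J.~Kleinberg, S.~Mullainathan, and M.~Raghavan. Inherent trade-offs in the fair determination of risk scores. ITCS, 2017. arXiv:1609.05807.
\bibitem[KNRW18]{KNRW} M.~Kearns, S.~Neel, A.~Roth, and Z.~S.~Wu. Preventing fairness gerrymandering: Auditing and learning for subgroup fairness. ICML, 2018.
\bibitem[LV21]{LV} C.~Lazar Reich and S.~Vijaykumar. A possibility in algorithmic fairness: Can calibration and equal error rates be reconciled? FORC, 2021.
\bibitem[Mat96]{Mat} T.~Matsui. NP-hardness of linear multiplicative programming and related problems. \emph{Journal of Global Optimization} 9, 1996.
\bibitem[MR22]{MR} A.~Moitra and D.~Rohatgi. Provably auditing ordinary least squares in low dimensions. arXiv:2205.14284, 2022.
\bibitem[PRW+17]{Pleiss} G.~Pleiss, M.~Raghavan, F.~Wu, J.~Kleinberg, and K.~Q.~Weinberger. On fairness and calibration. NeurIPS, 2017.
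\bibitem[PV91]{PV} P.~M.~Pardalos and S.~A.~Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. \emph{Journal of Global Optimization} 1, 1991.
\bibitem[PW10]{PW} M.~P\u{a}tra\c{s}cu and R.~Williams. On the possibility of faster SAT algorithms. SODA, 2010.
\bibitem[Sch86]{Sch} A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:scheme}}\label{app:scheme}

Assumption~\ref{as:suff} is in force throughout this section, and scores lie in $[0,1]$.

\subsection{Rounding scheme}

The residual vector of a bin $(x,v)$ is $g=x\star(p-v\one)$. The bin is calibrated if and only if $\ip{a_t}{g}=0$ for all $t$. A \emph{family} is a finite list of calibrated bins. Its \emph{load} is $\sum_bx_b$, which need not equal $\one$, and its \emph{total residual} is $G=\sum_bg_b$. Define the affine functions
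\[\Phi_t(G)=\ip{a_t\star p}{p-G}-\rho^2.\]
A family is \emph{balanced with variance $\tau$} if $\Phi_t(G)=\tau$ for all $t$.

\begin{lemma}\label{lem:complete}
A fair assignment with variance $\tau$ is a balanced family with variance $\tau$. Conversely, take a balanced family with variance $\tau$ and load at most $\one$, and place the unused probability of each feature $\sigma$ in its own bin with score $p_\sigma$. The result is a fair assignment with variance $\tau$.
\end{lemma}

\begin{proof}
If the load is $\one$, then $p-G=\sum_bv_bx_b$, so $\Phi_t(G)=\Var_t(V)$ by \eqref{eq:f}. This proves the first claim. The added bins have residual vector zero, so they are calibrated and leave $G$ unchanged. This proves the second.
\end{proof}

Call $0,1,\rho,p_1,\dots,p_n$ the \emph{breakpoints}. They cut $[0,1]$ into at most $n+2$ open intervals, which we call \emph{gaps}. For an even integer $m$, let the grid $\mathcal S_m$ consist of the breakpoints and the points that divide each gap into $m$ equal parts.

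\begin{lemma}\label{lem:round}
For every bin $(x,v)$ there is a bin $(x',v')$ with the same residual vector such that $v'\in\mathcal S_m$, $|v'-v|\le1/m$, and $x'\le(1+2/m)x$. Moreover, for every $\sigma$ and every $1$-Lipschitz $\varphi$ with $\varphi(p_\sigma)=0$,
\[|x'_\sigma\varphi(v')-x_\sigma\varphi(v)|\le2x_\sigma/m.\]
\end{lemma}

\begin{proof}
If $v\in\mathcal S_m$, keep the bin. Otherwise $v$ lies in a gap $I$, whose midpoint is a grid point. Move from $v$ toward that midpoint, and let $v'$ be the first grid point reached. Then $v'\in I$ and $|v'-v|\le|I|/m$. Set
\[x'_\sigma=x_\sigma\frac{p_\sigma-v}{p_\sigma-v'}.\]
No $p_\sigma$ lies in $I$, so the ratio is positive. If we moved away from $p_\sigma$, it is at most $1$. If we moved toward $p_\sigma$, then $|p_\sigma-v'|\ge|I|/2$, so it is at most $1+2/m$.

For the last claim, $|\varphi(v')|\le|p_\sigma-v'|$ gives $|x'_\sigma-x_\sigma|\,|\varphi(v')|\le x_\sigma|v'-v|$. Also $x_\sigma|\varphi(v')-\varphi(v)|\le x_\sigma|v'-v|$. Adding these bounds completes the proof.
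\end{proof}

\subsection{A balanced family with slack}

The following lemma is the main step. Its bound involves neither $k$ nor the vectors $a_t$.

\begin{lemma}\label{lem:slack}
Suppose that some fair assignment has variance $\tau>0$, and let $m\ge40n/\tau$. Then there is a balanced family with scores in $\mathcal S_m$ and load at most $(1-c)\one$, where $c=\tau^2/(60000n^2)$.
\end{lemma}

\begin{proof}
Let $f$ be the vector of expected scores of the given assignment. For $|w-\rho|\le\tau/2$, define
\[y(w)=\one+\frac{w-\rho}{\tau}(f-\rho\one)\in[1/2,3/2]^n.\]
These $w$ lie in $[0,1]$, because $\tau\le\rho(1-\rho)$. By \eqref{eq:f}, we have $\ip{a_t}{y(w)}=1$ and $\ip{a_t\star p}{y(w)}=w$ for all $t$. So the bin $(y(w),w)$ is calibrated and has the same mass in every group.

\emph{Choosing four scores.} The points $p_\sigma$ cut $[\rho,\rho+\tau/2]$ into at most $2n$ pieces, so some piece $I$ has length at least $\tau/(4n)$. Within $I$ the grid is equally spaced, with spacing at most $1/m\le\tau/(40n)$. Let $\delta\in[\tau/(40n),\tau/(20n)]$ be a multiple of this spacing, and let $w_0$ be a grid point nearest to the midpoint of $I$. The distance from $w_0$ to each end of $I$ is at least $\tau/(8n)-\tau/(40n)\ge2\delta$. Therefore $w_\pm=w_0\pm\delta$ are grid points in $I$, and
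\begin{equation}\label{eq:far}
|p_\sigma-w_0|\ge2\delta\qquad\text{for all }\sigma.
\end{equation}
Also choose a grid point $w'\in[\rho-\tau/2,\rho-\tau/4]$.

\emph{A fair assignment with three bins.} Define $\beta$ by $2\beta w_0+(1-2\beta)w'=\rho$. Then $2\beta=(\rho-w')/(w_0-w')\in[1/3,1]$. Since $y$ is affine and $y(\rho)=\one$, the calibrated bins
\[(\beta y(w_-),w_-),\qquad(\beta y(w_+),w_+),\qquad((1-2\beta)y(w'),w')\]
have load $\one$. The score has the same distribution in every group, so this assignment is fair.

\emph{Freeing probability.} Let $y^0=y(w_0)$, and define $y^\pm_\sigma=y^0_\sigma(p_\sigma-w_0)/(p_\sigma-w_\pm)$. By \eqref{eq:far}, $0\le y^\pm\le2y^0\le3\cdot\one$. The bins $(y^-,w_-)$, $(y^0,w_0)$, and $(y^+,w_+)$ have the same residual vector, so all are calibrated. Subtract $(\beta/6)y^\pm$ from the bin with score $w_\pm$ in our assignment, and add the new bin $((\beta/3)y^0,w_0)$.

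All entries remain nonnegative, since $y(w_\pm)\ge\one/2$. All bins remain calibrated and the total residual is unchanged, so the family is balanced. Writing $D=p_\sigma-w_0$, the load of feature $\sigma$ has dropped by
\[\frac{\beta y^0_\sigma}{6}\left(\frac{D}{D-\delta}+\frac{D}{D+\delta}-2\right)=\frac{\beta y^0_\sigma}{6}\cdot\frac{2\delta^2}{D^2-\delta^2}\ge\frac{\delta^2}{36}\ge c.\qedhere\]
\end{proof}

Combining the two lemmas moves any fair assignment onto the grid.

\begin{theorem}\label{thm:grid}
Let $V$ be the score of a fair assignment with variance $\tau>0$. Let $\alpha\in(0,1]$, and let $m\ge120000n^2/(\alpha\tau^2)$ be even. Then there is a fair assignment with score $V'\in\mathcal S_m$ and variance at least $(1-\alpha)\tau$, such that for every $\sigma$ and every $1$-Lipschitz $\varphi$,
\[\big|\EE[\varphi(V')\mid\sigma]-\EE[\varphi(V)\mid\sigma]\big|\le3\alpha.\]
\end{theorem}

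\begin{proof}
Apply Lemma~\ref{lem:round} to every bin. This gives a balanced family with variance $\tau$ and load at most $(1+2/m)\one$. Let $\tau^\circ$ be the variance of the family from Lemma~\ref{lem:slack}; it is nonnegative by Lemma~\ref{lem:complete}. Scale the vectors $x_b$ of the first family by $1-\alpha$, scale those of the second by $\alpha$, and take the union. Since each $\Phi_t$ is affine, the union is balanced with variance $(1-\alpha)\tau+\alpha\tau^\circ$. Each coordinate of its load is at most $1+2/m-\alpha c\le1$. Complete it by Lemma~\ref{lem:complete}.

For the last claim, shift $\varphi$ so that $\varphi(p_\sigma)=0$. Then $|\varphi|\le1$, and the completing bins contribute nothing to $\EE[\varphi(V')\mid\sigma]$. Rounding changes $\sum_bx_{b\sigma}\varphi(v_b)$ by at most $2/m\le\alpha$, and mixing adds an error of at most $2\alpha$.
\end{proof}

\subsection{Algorithm}

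Let $\epsilon\in(0,1)$, and let $m$ be the least even integer that is at least $480000n^2/\epsilon^2$. The algorithm solves the following linear program in $\tau'\in\RR$ and $x_s\in\RR^n_{\ge0}$ for $s\in\mathcal S_m$, and outputs the bins $(x_s,s)$:
\begin{equation}\label{eq:lp}
\max\left\{\tau'\ \middle|\ 
\begin{aligned}
&\textstyle\sum_sx_s=\one\\
&\ip{a_t\star(p-s\one)}{x_s}=0&&\forall t\in[k],\ s\in\mathcal S_m\\
&\textstyle\sum_s(s-\rho)^2\ip{a_t}{x_s}=\tau'&&\forall t\in[k]
\end{aligned}\right\}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:scheme}]
Merging bins of equal score preserves fairness. So the feasible points of \eqref{eq:lp} are precisely the fair assignments with scores in $\mathcal S_m$, up to merging. The program has $O(n^2m)=O(n^4/\epsilon^2)$ variables and rational coefficients of polynomial bit length. An exact rational optimum can therefore be found in time $\mathrm{poly}(L,1/\epsilon)$.

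Consider any fair assignment, with variance $\tau$. We claim that the optimum of \eqref{eq:lp} is at least $\tau-\epsilon/2$. If $\tau\le\epsilon/2$, the trivial assignment shows this. Otherwise apply Theorem~\ref{thm:grid} with $\alpha=\epsilon/(2\tau)$, noting that $\alpha\tau^2\ge\epsilon^2/4$. By \eqref{eq:loss}, the output has loss at most $\OPT+\epsilon$.
\end{proof}

\begin{corollary}\label{cor:lip}
Let $\mu$ be a rational mixture of $a_1,\dots,a_k$. Let $\varphi_1,\dots,\varphi_n$ be $1$-Lipschitz functions whose values at rational points are rational and computable in polynomial time. In time polynomial in the input length and $1/\epsilon$, one can find a fair assignment that minimizes $\sum_\sigma\mu_\sigma\EE[\varphi_\sigma(V)\mid\sigma]$ up to additive error $\epsilon$.
\end{corollary}

\begin{proof}
Minimize this linear objective over the constraints of \eqref{eq:lp}, with $m\ge360000n^2/\epsilon^5$. If a fair assignment has variance $\tau\le\epsilon^2$, then $\EE_t|V-\rho|\le\epsilon$ for all $t$, so the trivial assignment is within $\epsilon$ of it. Otherwise apply Theorem~\ref{thm:grid} with $\alpha=\epsilon/3$.
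\end{proof}

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

We reduce from \textsc{List Sum}: given $d$ lists of $N$ integers, decide whether one can choose an item from each list so that the total is zero. This contains Subset Sum, so it is NP-hard. We use two further known results.

\begin{theorem}[\cite{PW}]\label{thm:pw}
Under ETH, \textsc{List Sum} with $O(d\log N)$-bit integers has no $N^{o(d)}$-time algorithm.
\end{theorem}

\begin{theorem}[{\cite[Theorem 10.5]{Sch}}]\label{thm:hoffman}
Let $A$ be an integer matrix with $\nu$ columns and all subdeterminants at most $D$ in absolute value. If $Au'\le b'$ and the system $Au\le b$ is feasible, then this system has a solution $u$ with $\|u-u'\|_\infty\le\nu D\|b-b'\|_\infty$.
\end{theorem}

\subsection{A polygon touching a parabola}

The following lemma is used in both reductions.

\begin{lemma}\label{lem:polygon}
From an instance of \textsc{List Sum}, one can compute in polynomial time integer matrices $P,K$ with $2d+3$ rows, a rational matrix $W$ with $PW=K$, and a rational $\zeta\in(0,1]$, such that
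\[\{q\in\RR^3:Pe=Kq\text{ for some }e\ge0\}=\{\lambda(1,z,y):\lambda\ge0,\ (z,y)\in Q\}\]
for a nonempty polygon $Q\subseteq[-1/4,1/4]\times\RR$ with the following properties.
\begin{enumerate}
\item For a yes-instance, there is a $z$ such that $(z,z^2)$ and $(-z,z^2)$ lie in $Q$. The corresponding vectors $e$ (for $\lambda=1$) can be chosen with entries in $[0,1]$ summing to $d$.
\item For a no-instance, $y\ge z^2+\zeta$ throughout $Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Delta=1/(8N)$ and $\theta=\Delta/8$, and let $s_{\max}\ge1$ bound the absolute values of the items. Give the $j$th item of each list two \emph{codes}, $j\Delta$ and $-j\Delta$, and write $s_i(C)$ for the item of list $i$ with code $C$. For each $i\in[d]$, introduce $4N$ nonnegative variables summing to $1$. They represent the joint distribution of a code $C_i$ and a sign $B_i\in\{-1,1\}$. Put $z_i=\EE[C_i+\theta B_i]$ and $z_{d+1}=0$, and impose
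\[\EE B_i=z_{i+1}\quad(i\in[d]),\qquad\sum_i\EE s_i(C_i)=0,\qquad z=z_1,\qquad y=\sum_i\theta^{2i-2}\,\EE[C_i^2+2\theta C_iB_i].\]
Including the normalizations, these are $2d+3$ linear equations. After clearing denominators, write them as $P_0e=K(1,z,y)$. The feasible pairs $(z,y)$ form a possibly empty polygon $Q_0$, on which $|z|\le1/8+\theta\le1/4$. By the normalizations, a nonnegative solution of $P_0e=Kq$ has either $q_1>0$, or $e=0$ and $q=0$. So the homogeneous system describes the cone over $Q_0$.

Since $z_i^2-\theta^2z_{i+1}^2=(\EE C_i)^2+2\theta\,\EE C_i\,\EE B_i$, telescoping gives
\[y-z^2=\sum_i\theta^{2i-2}\big(\Var C_i+2\theta\Cov(C_i,B_i)\big).\]
For a yes-instance, let the $C_i$ be deterministic codes of a solution, and choose the laws of $B_d,\dots,B_1$ in turn to satisfy the constraints. Then $y=z^2$. Negating all codes and signs negates $z$.

For a no-instance, let $(C_i',B_i')$ be an independent copy of $(C_i,B_i)$. Distinct codes differ by at least $\Delta$, so
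\[|\Cov(C_i,B_i)|=\tfrac12|\EE(C_i-C_i')(B_i-B_i')|\le\EE|C_i-C_i'|\le2\Var(C_i)/\Delta.\]
Thus $y-z^2\ge\frac12\sum_i\theta^{2i-2}\Var C_i$. Choose a most likely code in each list. The corresponding items sum to a nonzero integer, whereas the expected sum is zero. So some $C_i$ differs from its most likely code with probability at least $1/(2ds_{\max})$. Then $\Pr[C_i\ne C_i']\ge1/(2ds_{\max})$, and hence $\Var C_i\ge\Delta^2/(4ds_{\max})$. We may take $\zeta=\theta^{2d}\Delta^2/(8ds_{\max})$.

Finally, form $P$ by appending to $P_0$ the columns $4Kq$ for $q=(1,0,1),(1,0,2),(1,\frac14,1)$. These vectors $q$ span $\RR^3$, which gives $W$. The polygon becomes the convex hull $Q$ of $Q_0$ and the points $(0,1),(0,2),(\frac14,1)$. These points lie in the convex set $\{y\ge z^2+\zeta\}$, so both properties are preserved.
\end{proof}

\subsection{Construction}

We work in the centered scale, where $p_\sigma\in[-1,1]$ now denotes the mean label. Let $P$ have $J$ columns. The \emph{gadget features} and their mean labels are
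\[\begin{array}{c|c|c|c}
-1&-1/2&1/2&1\\\hline
\mathsf U&\mathsf O,\ \mathsf A&\mathsf O',\ \mathsf A',\ \mathsf B,\ \mathsf S,\ \mathsf E_1,\dots,\mathsf E_J&\mathsf S',\ \mathsf U'
\end{array}\]
Give $\mathsf A$ and $\mathsf B$ \emph{size} $w_\sigma=2$, and give the other gadget features size $w_\sigma=\Gamma=4d+20$. A bin $(x,v)$ contains the \emph{amount} $\xi_\sigma=w_\sigma x_\sigma$ of gadget feature $\sigma$. In this section we write $g_\sigma=\xi_\sigma(p_\sigma-v)$. Define $e(g)=(g_{\mathsf E_i})_i$, and define $q(g)\in\RR^3$ by
\[g_{\mathsf O'}=q_1,\qquad g_{\mathsf A'}=q_1+2q_2+q_3,\qquad g_{\mathsf B}=q_1-2q_2+q_3.\]
Let $T$ be the matrix of the following linear forms $T_j$, each of which has a \emph{target} $\beta_j$:
\[\begin{array}{ll}
T_1g=g_{\mathsf O}+g_{\mathsf O'}&\beta_1=1,\\
T_2g=g_{\mathsf A}+g_{\mathsf A'}+g_{\mathsf S}+g_{\mathsf S'}&\beta_2=2,\\
T_3g=\sum_\sigma g_\sigma&\beta_3=\Gamma,\\
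(T_jg)_{j\ge4}=Pe(g)-Kq(g)\qquad&\beta_j=0.
\end{array}\]

Add three \emph{anchor features} with mean labels $-1,0,1$, and let $a_0$ be the uniform distribution on them. For each row $j$, define a signed measure $\mu_j$ as follows. On gadget features, $\mu_{j\sigma}=T_{j\sigma}w_\sigma$. Its three anchor entries are the unique ones for which
\[\ip{\mu_j}{\one}=0,\qquad\ip{\mu_j}{p}=0,\qquad\ip{\mu_j}{p\star p}=\beta_j.\]
Let $\Lambda=\max|T_{j\sigma}|$. The groups are $a_0$, $a_0+\kappa\mu_3$, and $a_0+\kappa(\mu_j+\Lambda\mu_3)$ for $j\ne3$. Here $\kappa>0$ has polynomial bit length and is small enough that the anchor entries are nonnegative. These are $2d+7$ probability distributions with mean label $0$, and Assumption~\ref{as:suff} holds.

By linearity, an assignment is fair if and only if it is calibrated for $a_0$ and, for every $j$,
\begin{align}
T_jg_b+\sum_{\text{anchors }\sigma}\mu_{j\sigma}x_{b\sigma}(p_\sigma-v_b)&=0\quad\text{for each bin }b,\label{eq:cal}\\
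\sum_bT_j(p\star g_b)+\sum_b\sum_{\text{anchors }\sigma}\mu_{j\sigma}p_\sigma x_{b\sigma}(p_\sigma-v_b)&=\beta_j.\label{eq:bal}
\end{align}
These equations say that $\res$ and $\imb$ vanish for the formal group $(\mu_j,\mu_j\star p)$.

\subsection{Analysis}

\begin{lemma}\label{lem:yes1}
For a yes-instance, $R^*\ge2/3$.
\end{lemma}

\begin{proof}
Take $z$ from Lemma~\ref{lem:polygon}. For each of the two choices $z'=\pm z$, form a bin with score $z'/2$ and
\[g_{\mathsf O'}=-g_{\mathsf O}=\tfrac12,\qquad g_{\mathsf A'}=-g_{\mathsf A}=\tfrac12(1+z')^2,\qquad g_{\mathsf B}=\tfrac12(1-z')^2.\]
Then $q(g)=\frac12(1,z',z^2)$. Let $e(g)$ be half the corresponding vector from Lemma~\ref{lem:polygon}, choose $g_{\mathsf U}\le0$ so that $T_3g=0$, and set the other entries to zero. Then $Tg=0$ and all amounts are nonnegative. In particular $\xi_{\mathsf A}=1+z'$ and $\xi_{\mathsf B}=1-z'$, so the two bins exactly use up $\mathsf A$ and $\mathsf B$.

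Together these bins contribute $1$ to row $1$ of \eqref{eq:bal} and $1+z^2$ to row $2$. They contribute $0$ to the rows $j\ge4$, since those rows involve only features with $p_\sigma=1/2$. Add a bin with score $3/4$ containing the amount $8(1-z^2)$ of each of $\mathsf S$ and $\mathsf S'$. It has $Tg=0$ and contributes $1-z^2$ to rows $2$ and $3$ only.

The contribution to row $3$ so far equals $\sum_{b,\sigma}\xi_{b\sigma}(p_\sigma-v_b)^2\ge0$. It is at most $2d+11\le\Gamma$, because each of the first two bins has $\|g\|_1\le d+5$. A bin with score $0$ containing the amount $u$ of each of $\mathsf U$ and $\mathsf U'$ has $Tg=0$ and contributes $2u$ to row $3$ only. Choose $u\in[0,\Gamma/2]$ to meet the target.

No size is exceeded: the first two bins use at most $2d+2\le\Gamma/2$ of $\mathsf U$, and the total amount used of each feature other than $\mathsf U,\mathsf U'$ is at most $8$. Place each anchor, and the remainder of each gadget feature, in its own bin with score $p_\sigma$. Then \eqref{eq:cal} and \eqref{eq:bal} hold, and the value, computed in group $a_0$, is $2/3$.
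\end{proof}

\begin{lemma}\label{lem:no1}
There is a rational $\epsilon_0>0$, computable in polynomial time, such that for a no-instance, $R^*\le2/3-\epsilon_0$.
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:hoffman} to the system $e\ge0$, $Pe-Kq=0$. With Hadamard's inequality, it gives a computable $H\ge1$ of polynomial bit length with the following property. Whenever $e(g)\ge0$, there are $\lambda\ge0$ and $(z,y)\in Q$ such that
\begin{equation}\label{eq:near}
\|q(g)-\lambda(1,z,y)\|_\infty\le H\|Tg\|_1.
\end{equation}
We claim that every bin satisfies
\begin{equation}\label{eq:cost}
\xi_{\mathsf A}+\xi_{\mathsf B}\ge(4+4\zeta)g_{\mathsf O'}-152H\|Tg\|_1.
\end{equation}
If $v\ge1/2$, then $g_{\mathsf O'}\le0$. If $v\le-1/2$, then $g_{\mathsf O}\ge0$, so $g_{\mathsf O'}\le T_1g$. The claim holds in both cases.

Otherwise let $\alpha=v+1/2\in(0,1)$. Now $e(g)$, $g_{\mathsf S}$, and $g_{\mathsf S'}$ are nonnegative. Using row $2$, then \eqref{eq:near} and $y\ge z^2+\zeta$, we get
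\begin{align*}
\alpha\xi_{\mathsf A}\ \ge\ g_{\mathsf A'}-\|Tg\|_1&\ge\lambda\big((1+z)^2+\zeta\big)-5H\|Tg\|_1,\\
(1-\alpha)\xi_{\mathsf B}\ =\ g_{\mathsf B}&\ge\lambda\big((1-z)^2+\zeta\big)-4H\|Tg\|_1.
\end{align*}
Multiply these by $\min(1/\alpha,16)$ and $\min(1/(1-\alpha),16)$ respectively, and add. If neither multiplier is $16$, the coefficient of $\lambda$ is at least $4+4\zeta$ by Cauchy--Schwarz. If one is $16$, the coefficient is at least $16(3/4)^2=9\ge4+4\zeta$. So $\xi_{\mathsf A}+\xi_{\mathsf B}\ge(4+4\zeta)\lambda-144H\|Tg\|_1$. Since $\lambda\ge g_{\mathsf O'}-H\|Tg\|_1$, this proves \eqref{eq:cost}.

Now take a fair assignment with value $2/3-\epsilon$. Calibration for $a_0$ gives $\epsilon=\EE_0(p_\sigma-V)^2$, and hence
\[\sum_b\sum_{\text{anchors }\sigma}x_{b\sigma}|p_\sigma-v_b|\le3\sqrt\epsilon.\]
Let $D=1+\max_{\text{anchors }\sigma}\sum_j|\mu_{j\sigma}|$ and $\eta=3D\sqrt\epsilon$. By \eqref{eq:cal}, $\sum_b\|Tg_b\|_1\le\eta$. By \eqref{eq:bal}, $\sum_bT_1(p\star g_b)\ge1-\eta$. Since $g_{\mathsf O'}=T_1(p\star g)+\frac12T_1g$, we have $\sum_bg_{b\mathsf O'}\ge1-2\eta$. Summing \eqref{eq:cost} over the bins gives
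\[4\ge(4+4\zeta)(1-2\eta)-152H\eta\ge4+4\zeta-168H\eta.\]
Thus $\epsilon\ge\epsilon_0:=(\zeta/(126DH))^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
By \eqref{eq:loss} and the last two lemmas, $\OPT\le1/6$ for a yes-instance and $\OPT\ge1/6+\epsilon_0/2$ for a no-instance. An estimate with error $\epsilon_0/5$ distinguishes them. Both $L$ and $\log(1/\epsilon_0)$ are polynomial in the size of the \textsc{List Sum} instance, which proves NP-hardness. Since $k=2d+7$, the second claim follows from Theorem~\ref{thm:pw}.
\end{proof}

\section{Proof of Theorem~\ref{thm:two}}\label{app:two}

In this section scores lie in $[0,1]$. The algorithm solves the linear program
\[\max\big\{\kappa\ :\ f\in[0,1]^n,\ \ \ip{a_t}{f}=\rho\ \text{ and }\ \ip{a_t\star p_t}{f}=\rho^2+\kappa\ \text{ for all }t\big\}\]
and outputs the two bins
\[\Big(f,\ \rho+\frac\kappa\rho\Big),\qquad\Big(\one-f,\ \rho-\frac{\kappa}{1-\rho}\Big).\]
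In every group these bins have masses $\rho$ and $1-\rho$, and their mean labels equal their scores. So the assignment is fair, with variance $\kappa^2/\rho+\kappa^2/(1-\rho)$. Its value is therefore $\big(\kappa/(\rho(1-\rho))\big)^2$.

By \eqref{eq:f}, the vector of expected scores of any fair assignment is feasible for the program, with $\kappa$ equal to its variance. Hence the optimal $\kappa$ is at least $\rho(1-\rho)R^*$, and the output has value at least $(R^*)^2$. By \eqref{eq:loss}, its loss is at most $2\rho(1-\rho)(1-R^*)(1+R^*)=(1+R^*)\OPT$. \qed

\section{Proof of Theorem~\ref{thm:barrier}}\label{app:barrier}

Fix rational constants $r\in(0,1)$ and $0<\gamma<(1-r)/3$. We reduce \textsc{List Sum} to distinguishing
\[R^*\ge r(1-3\gamma)\qquad\text{from}\qquad R^*\le r^2.\]
The gap in the theorem follows by slightly increasing $r$ and taking $\gamma$ small. We use the centered scale and the formal groups of Section~\ref{sec:prelim}. Let $P,K,W,Q$ be as in Lemma~\ref{lem:polygon}, where $P$ has $J$ columns.

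The construction has a parameter $\eta>0$. We write $O(\eta)$ for a quantity of absolute value at most $B\eta$, where $B=2^{\mathrm{poly}}$ depends only on $r$, $\gamma$, and the length of the input. Whenever we need $\eta$ to be small, a value of polynomial bit length suffices.

\subsection{Construction}

\paragraph{The main group.} Let $s=1-\gamma$. There are two \emph{main features}, $\mathsf{lo}$ and $\mathsf{hi}$. The formal group $\pi_{\rm main}=(a^\circ,c^\circ)$ gives them masses $s$ and $r$, and mean labels $-r$ and $s$, respectively. Thus $\mean(\pi_{\rm main})=0$.

Define $z(v)=(v-1+2\gamma)/\gamma$. For $\ell\in\{0,1,2\}$, expand $z(v)^\ell=u_0+u_1v+u_2v^2$ and define the formal group
\[h_\ell=(-u_2c^\circ,\ u_0a^\circ+u_1c^\circ),\]
which is supported on the main features. If a bin $(x,v)$ is calibrated for $\pi_{\rm main}$, then $\ip{c^\circ}{x}=v\ip{a^\circ}{x}$. Writing $h=(h_0,h_1,h_2)$ and applying $\res$ entrywise, we get
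\begin{equation}\label{eq:parabola}
\res(h;x,v)=\ip{a^\circ}{x}\cdot\big(1,z(v),z(v)^2\big).
\end{equation}

\paragraph{The pairs.} For each $i\in[J]$, add a \emph{lower} and an \emph{upper} feature. Let the formal group $\pi_i$ give them masses $r$ and $1+\delta_i$, and mean labels $-1$ and $r$. Add one more pair, to which $\pi_0$ gives masses $1$ and $1+\delta_0$, and mean labels $-1$ and $1$. Write $\pi=(\pi_1,\dots,\pi_J)$. Since $\mean(\pi_i)=r\delta_i$ for $i\ge1$ and $\mean(\pi_0)=\delta_0$, we can choose $\delta_0,\dots,\delta_J=O(\eta)$ so that
\begin{equation}\label{eq:means}
\mean(\pi)=-\eta W\mean(h),\qquad\sum_{i=0}^J\mean(\pi_i)=0.
\end{equation}

\paragraph{The groups.} Define $\pi_{\rm all}=\sum_{i=0}^J\pi_i$, and define a vector of $2d+3$ formal groups by
\[\chi=P\pi+\eta Kh=P(\pi+\eta Wh).\]
With $\Lambda=1+\max|P_{ji}|$, the groups of the instance are
\[\pi_{\rm main},\qquad\pi_{\rm all},\qquad\Lambda(\pi_{\rm main}+\pi_{\rm all})+\chi_j\quad(j\in[2d+3]).\]
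All have mean zero by \eqref{eq:means}. On the $i$th pair, each group is a nonnegative multiple of $\pi_i$, so the mean labels there do not depend on the group. On the main features, each group is $\pi_{\rm main}$, zero, or $\Lambda\pi_{\rm main}+O(\eta)$. Since $-r$ and $s$ lie strictly inside $(-1,1)$, these are actual groups for small $\eta$, and their mean labels at each main feature differ by at most $2^{-n}$.

By linearity, an assignment is fair with value $R$ if and only if $\res$ and $\imb_R$ vanish for $\pi_{\rm main}$, $\pi_{\rm all}$, and every $\chi_j$.

\subsection{Analysis}

\begin{lemma}
For a no-instance, $R^*\le r^2$.
\end{lemma}

\begin{proof}
Let $(x,v)$ be a calibrated bin with $\ip{a^\circ}{x}>0$. Calibration for $\pi_{\rm main}$ gives $v\ge-r$. Suppose that $v\ge r$. Both features of each pair $i\in[J]$ have mean label at most $r$, so the vector $e=-\res(\pi;x,v)$ is nonnegative. By \eqref{eq:parabola}, the equation $\res(\chi;x,v)=0$ reads
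\[Pe=\eta\ip{a^\circ}{x}\,K\big(1,z(v),z(v)^2\big).\]
Hence $(z(v),z(v)^2)\in Q$, which contradicts Lemma~\ref{lem:polygon}. So in every fair assignment, members of the main group receive only scores in $[-r,r)$, and the value is at most $r^2$.
\end{proof}

\begin{lemma}
For a yes-instance, $R^*\ge r(1-3\gamma)$.
\end{lemma}

\begin{proof}
Take $z^*$ and $e^*\in[0,1]^J$ with $Pe^*=K(1,z^*,(z^*)^2)$. Let $v^*=1-2\gamma+\gamma z^*\in(1-3\gamma,s)$, so that $z(v^*)=z^*$. We construct a fair assignment with value $R=rv^*$.

\emph{The main features.} Bin $1$ has score $v_1=v^*$. It contains all of $\mathsf{hi}$ and the fraction $r(s-v^*)/(s(r+v^*))\in(0,1)$ of $\mathsf{lo}$. Bin $2$ has score $v_2=-r$ and contains the rest of $\mathsf{lo}$. Both bins are calibrated for $\pi_{\rm main}$. In this group the score has mean zero and takes the values $v^*$ and $-r$, so its variance is $rv^*$. Thus $\imb_R(\pi_{\rm main})=0$. No other bin will contain main features, so $\imb_R(h)$ is now fixed.

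\emph{Calibration.} We add small fractions of the pair features to these two bins so that
\[\res(\pi;x_1,v_1)=-\eta\ip{a^\circ}{x_1}e^*,\qquad\res(\pi;x_2,v_2)=-\eta W\res(h;x_2,v_2).\]
In bin $1$ the required residuals are nonpositive, so the lower features can supply them. In bin $2$ we have $-1<v_2<r$, so each pair can supply either sign. Since $v_1,v_2\in(-1,1)$, pair $0$ can supply either sign in both bins, and we use it to make $\res(\pi_{\rm all})$ vanish. All the fractions used are $O(\eta)$. By \eqref{eq:parabola}, $\res(\chi)$ now vanishes on both bins.

Next, for $0\le i\le J$, form a bin with score $0$ containing the fraction $\theta_i$ of the lower feature and $\theta_i/(1+\delta_i)$ of the upper feature of pair $i$. Place the remainder of each pair feature in its own bin, with score equal to its mean label. For any choice of the $\theta_i$, all these bins have zero residual for $\pi_{\rm main}$, $h$, and $\pi_0,\dots,\pi_J$. So they are calibrated.

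\emph{Balance.} It suffices to choose the $\theta_i$ so that
\begin{equation}\label{eq:targets}
\imb_R(\pi)=-\eta W\imb_R(h),\qquad\sum_{i=0}^J\imb_R(\pi_i)=0,
\end{equation}
since then $\imb_R$ vanishes for $\chi$ and $\pi_{\rm all}$. These equations prescribe a value of size $O(\eta)$ for each $\imb_R(\pi_i)$. Direct computation gives
\begin{align*}
\imb_R(\pi_i)&=r(1+r)(1-\theta_i)-(1+r)R+O(\eta)\qquad(i\ge1),\\
\imb_R(\pi_0)&=2(1-\theta_0)-2R+O(\eta),
\end{align*}
where the $O(\eta)$ terms do not depend on $\theta_0,\dots,\theta_J$. So \eqref{eq:targets} has an exact solution, with $\theta_i=1-v^*+O(\eta)$ for $i\ge1$ and $\theta_0=1-R+O(\eta)$. For small $\eta$, these numbers are bounded away from $0$ and $1$. Hence all fractions and remainders are nonnegative, and the assignment is fair with value $rv^*\ge r(1-3\gamma)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
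The reduction takes polynomial time and produces $k=2d+5$ groups. The two lemmas give NP-hardness of the gap problem, and Theorem~\ref{thm:pw} gives the lower bound under ETH. Now let $r$ and $\gamma$ be as in the statement of the theorem. By \eqref{eq:loss}, the optimal losses in the two cases differ by a factor of at least $(1-r^2-\gamma)/(1-r)$. This tends to $1+r$ as $\gamma\to0$, and $r$ may be taken arbitrarily close to $1$.
\end{proof}

\end{document}
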